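# Convex Mean-Field Costs with Mean-Field Conjugates, and Duality in Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of an unconstrained linear quadratic mean-field control problem is a problem of the same kind. We ask which other costs have this property. First, we classify the real-valued convex functionals $\mathbb E f(X,\mathbb EX)$ of bounded random vectors whose Fenchel conjugate is real-valued and of the same form. Up to separate linear changes of $X-\mathbb EX$ and $\mathbb EX$, they are the direct sums of a cost without interaction and a mean–variance cost. The dimension is arbitrary, and the integrands are only assumed Borel and locally bounded. Then we give exact criteria for two kinds of constrained cost: positive definite quadratic costs on a closed convex set with interior, and convex costs on a compact convex set. Finally, for linear dynamics and coercive convex costs of quadratic growth, we show that the same property of the conjugates decides whether a convex dual problem of mean-field form can have no duality gap for all targets and linear cost terms.

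**Keywords:** Duality, Mean-Field Control, Fenchel Conjugate, Mean–Variance Cost, Constrained Controls

## Notation

- $(\Omega,\mathcal F,\mathbb P)$: an atomless probability space, with $L^p=L^p(\Omega;\mathbb R^n)$
- $\bar X=\mathbb EX$ and $\tilde X=X-\bar X$
- $\xi,\eta$: centred random vectors, bounded unless stated otherwise
- *diffuse*: bounded, centred and having a Lebesgue density
- *superlinear*: $\phi(x)/|x|\to\infty$ as $|x|\to\infty$; for finite convex $\phi$ this means that $\phi^*$ is finite
- $\Gamma_\phi$: the graph of $\partial\phi$
- $\mathcal K_\phi$: the relative interior of the convex hull of $\Gamma_\phi$
- $J^\sharp=(J^{-1})^\top$
- $J_1,J_2$: the first $k$ and the last $n-k$ rows of a matrix or vector $J$; a function on $\mathbb R^0$ is a constant

# 1 Introduction

## 1.1 Overview

Convex duality entered stochastic control with Bismut [3], and became a standard tool in portfolio selection through works such as [8, 10, 12]. It rests on Rockafellar's theorem [14]: for a proper lower semicontinuous convex $\phi$, the conjugate of $\mathbb E\phi(X)$ is $\mathbb E\phi^*(Y)$. Because of this formula, the dual of a control problem is a control problem of the same type.

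In mean-field control [1, 19] the cost also depends on the mean. We call $F:L^\infty\to\mathbb R$ a **mean-field cost** if
$$F(X)=\mathbb E f(X,\bar X)$$
for a locally bounded Borel function $f$. Its conjugate is
$$F^*(Y)=\sup_{X\in L^\infty}\{\mathbb E[X\cdot Y]-F(X)\},\qquad Y\in L^\infty .$$

Shi [17, Chapter 4] derived the dual of the linear quadratic mean-field problem by conjugating the integrand as if $\tilde X$ and $\bar X$ were unrelated variables. The resulting cost is again a mean-field cost. That thesis sketches a version for constrained controls in Section 4.4. Its last chapter asks whether the duality extends beyond quadratic costs, and doubts that its method does.

We ask: **for which convex mean-field costs $F$ is $F^*$ a mean-field cost?** The answer is that they are exactly the costs
$$F(X)=\mathbb E\,\varphi(J_1\tilde X+\hat J_1\bar X)+\tfrac12\mathbb E|J_2\tilde X|^2+\psi(\hat J_2\bar X),\tag{1.1}$$
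where $0\le k\le n$, the matrices $J,\hat J$ are invertible, and $\varphi,\psi$ are finite, convex and superlinear. Costs without interaction have $k=n$, and Shi's unconstrained costs have $k=0$. That (1.1) is sufficient is a short computation. The new result is that it is necessary.

Other work on mean-field problems uses Lagrange multipliers for the mean [16], Fritz John conditions [4], or an auxiliary problem with frozen expectations [11]. Convex analysis for general functionals of the law is developed in [13], and a different rigidity phenomenon for such functionals is studied in [2]. We know of no earlier necessary condition for the conjugate to remain a mean-field cost.

## 1.2 Outline of the paper

Section 2 proves the classification and finds the exact range of Shi's pointwise method.

Section 3 treats quadratic costs with convex constraints, and convex costs with compact constraints.

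Section 4 transfers these results to dual control problems.

Section 5 checks them on examples and shows that finiteness of $F^*$ cannot be dropped. Section 6 discusses the limitations.

# 2 Conjugates of Mean-Field Costs

## 2.1 Introduction

A mean-field cost is affine in the law of $X$ once the mean is fixed. If $F$ and $F^*$ both have this property, the means of pairs $(X,Y)$ with $Y\in\partial F(X)$ lie on pieces of affine spaces. We show that these pieces can be continued indefinitely, and then that they are parallel.

This plan resembles the proof of the Hartman–Nirenberg cylinder theorem [9]. Since we have no second derivatives, parallelism comes from a maximisation argument in the spirit of variational bifurcation theory [5].

## 2.2 Preliminary lemmas

The second statement of the next lemma is known; see [18] for a version on the line.

**Lemma 2.2.1** *Let $h:\mathbb R^d\to\mathbb R$. If $\mathbb Eh(\xi)\ge0$ for all simple centred $\xi$, then $h$ dominates a linear function. If $\mathbb Eh(\xi)$ is the same for all such $\xi$, then $h$ is affine.*

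*Proof.* The function $z\mapsto\inf\{\mathbb Eh(Z):Z\text{ simple},\ \bar Z=z\}$ is convex, is at most $h$, and is nonnegative at $0$. Hence it is finite, and a subgradient at $0$ gives the linear minorant. For the second statement apply the first to $\pm(h-h(0))$. □

For a convex mean-field cost $F$ put $f_m(x)=f(m+x,m)$, so that $F(m+\xi)=\mathbb Ef_m(\xi)$. Let $D_F(m,\xi)$ be the subdifferential at $m$ of the function $F(\cdot+\xi)$ on $\mathbb R^n$. It is a nonempty compact convex set.

Diffuse variables are norm dense among bounded centred variables, since we can add small uniform noise to a simple variable. Also $F$ is norm continuous, being convex and bounded on bounded sets.

**Lemma 2.2.2** *Let $F$ be a convex mean-field cost.*

1. *Each $f_m$ is convex.*
2. *If the law of $\xi_\theta$ is the mixture of those of $\xi_0,\xi_1$ with weights $1-\theta,\theta$, then*
$$D_F(m,\xi_\theta)=(1-\theta)D_F(m,\xi_0)+\theta D_F(m,\xi_1).$$
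3. *For diffuse $\xi$, $v\in\mathbb R^n$ and centred $\eta$,*
$$F'(m+\xi;v+\eta)=\max_{p\in D_F(m,\xi)}p\cdot v+\mathbb E[\nabla f_m(\xi)\cdot\eta].$$
*Thus $p\in D_F(m,\xi)$ if and only if $p+\nabla f_m(\xi)-\mathbb E\nabla f_m(\xi)\in\partial F(m+\xi)$.*
4. *$F^{**}=F$.*

*Proof.* (1) Let $z=(x+y)/2$. On four events of probability $1/4$, give $\xi$ the values $x,y,-z,-z$ and $\xi'$ the values $y,x,-z,-z$. Convexity gives $F(m+\frac{\xi+\xi'}2)\le F(m+\xi)$, that is, $2f_m(z)\le f_m(x)+f_m(y)$. A locally bounded midpoint convex function is convex.

(2) We have $F(\cdot+\xi_\theta)=(1-\theta)F(\cdot+\xi_0)+\theta F(\cdot+\xi_1)$. Apply the sum rule.

(3) For $v=0$ the formula follows by dominated convergence, as $f_m$ is differentiable almost everywhere. For $\eta=0$ it is the usual formula for a directional derivative. A sublinear functional that is linear on a subspace is additive with respect to that subspace, which gives the general case.

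(4) By (3), $F^{**}=F$ at every variable with a density. As $F^{**}$ is finite, convex and at most $F$, it is continuous. Hence equality holds everywhere. □

**Lemma 2.2.3** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex.*

1. *Given a ball, every point of $\mathcal K_\phi$ equals $(\bar Z,\mathbb E\nabla\phi(Z))$ for some bounded $Z$ with a density that is positive on the ball.*
2. *Suppose that $\phi$ is superlinear and $0\in\mathcal K_\phi$. Then there are $k$ and an invertible $J$ such that*
$$\phi(x)=\varphi(J_1x)+\tfrac12|J_2x|^2,\qquad \operatorname{aff}\Gamma_\phi=\{(x,y):J_2x=J_2^\sharp y\}.\tag{2.1}$$

*Proof.* (1) The pairs of this form make up a convex subset of the closed convex hull of $\Gamma_\phi$. Concentrating most of the mass near a point $x$ of differentiability shows that its closure contains $(x,\nabla\phi(x))$. Every subgradient is a convex combination of limits of gradients [15, Theorem 25.6], so the closure contains $\Gamma_\phi$. Convex sets with the same closure have the same relative interior.

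(2) Let $N$ be the space of vectors $v$ for which there is a vector $Qv$ with $v\cdot y=Qv\cdot x$ on $\Gamma_\phi$. The vector $Qv$ is unique and linear in $v$. The affine hull of $\Gamma_\phi$ contains $0$, so it has codimension $\dim N$. Integration along lines gives
$$\phi(x+v)=\phi(x)+Qv\cdot x+\tfrac12Qv\cdot v,\qquad v\in N.$$
Superlinearity gives $Qv\cdot v>0$ for $v\ne0$. Hence $\mathbb R^n=(QN)^\perp\oplus N$, and coordinates adapted to this sum give the first formula with $k=n-\dim N$. In the second formula the left side is contained in the right side, and the dimensions agree. □

In the situation of (2.1) put
$$U=\ker J_2,\qquad V=\ker J_2^\sharp,\qquad\mathcal O=\mathcal K_\phi\cap(U\times V).$$
For $(x,y)\in\operatorname{aff}\Gamma_\phi$ we have $x\in U$ if and only if $y\in V$. The spaces $U,V$ depend only on this affine hull, and the scalar product is a nondegenerate pairing between them.

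Both projections of $\mathcal K_\phi$ are $\mathbb R^n$. Therefore $\mathcal O$ is an open convex neighbourhood of $0$ in $U\times V$ that **projects onto $U$ and onto $V$**.

## 2.3 Contacts

Throughout this subsection we assume:

**(A1)** $F$ is a convex mean-field cost, and $G=F^*$ is a mean-field cost, with integrand $g$.

By Lemma 2.2.2(4), every statement has a counterpart with $F$ and $G$ exchanged.

**Definition 2.3.1** *A contact is a triple $c=(m,p,\Gamma)$, where $\Gamma=\Gamma_\phi$ for a finite superlinear convex $\phi$ with $0\in\mathcal K_\phi$, such that for some constants $a,b$ and all centred $\xi,\eta$,*
$$F(m+\xi)=a+\mathbb E\phi(\xi),\qquad G(p+\eta)=b+\mathbb E\phi^*(\eta),\qquad a+b=m\cdot p.$$

The graph $\Gamma-(s,q)$ belongs to $\phi(x+s)-q\cdot x$, whose conjugate is $\phi^*(y+q)-s\cdot(y+q)$. So for $(s,q)\in\mathcal O$, the triple $(m',p',\Gamma-(s,q))$ is a contact exactly when
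$$F(m'+\xi)=a'+\mathbb E\phi(\xi+s),\quad G(p'+\eta)=b'+\mathbb E\phi^*(\eta+q),\quad a'+b'=m'\cdot p'-s\cdot q.\tag{2.2}$$
We then say that $(m',p')$ is a *contact over* $(s,q)$. It has the same spaces $U,V$ as $c$.

**Lemma 2.3.2** *Suppose that $F(m+\xi)=a+\mathbb E\phi(\xi)$ for all centred $\xi$, where $\phi$ is finite and convex and $0\in\mathcal K_\phi$. Let $\xi$ be diffuse with $\mathbb E\nabla\phi(\xi)=0$. Then $(m,p,\Gamma_\phi)$ is a contact if and only if $p\in D_F(m,\xi)$.*

*Proof.* Call a diffuse $\xi$ *balanced* if $\mathbb E\nabla\phi(\xi)=0$. For given $p$ put
$$h(x,y)=a+\phi(x)+g_p(y)-x\cdot y-m\cdot p.$$
Fenchel's inequality says that $h$ has nonnegative mean at every centred pair. By Lemma 2.2.2(3), a balanced $\xi$ satisfies $p\in D_F(m,\xi)$ if and only if $\mathbb Eh(\xi,\nabla\phi(\xi))=0$. This equality holds for a contact.

For the converse, Lemma 2.2.1 gives a linear function $\ell(x,y)=q\cdot x+s\cdot y$ with $\ell\le h$. Let $\Sigma_p$ be the set of points of differentiability of $\phi$ at which $(h-\ell)(x,\nabla\phi(x))=0$. For balanced $\xi$,
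$$p\in D_F(m,\xi)\iff\xi\in\Sigma_p\ \text{ a.s.}$$
Apply this to the equal mixture of two balanced variables $\xi,\xi'$. We get
$$\tfrac12D_F(m,\xi)+\tfrac12D_F(m,\xi')=D_F(m,\xi)\cap D_F(m,\xi').$$
Comparing support functions shows that $D_F(m,\xi)=D_F(m,\xi')$.

Now let $p\in D_F(m,\xi)$. By Lemma 2.2.3(1), $\Sigma_p$ has full Lebesgue measure. Differentiating $h-\ell$ in $x$ at $(x,\nabla\phi(x))$, with $x\in\Sigma_p$, gives $q=0$. Thus the finite convex function
$$\gamma(y)=g_p(y)-s\cdot y+a-m\cdot p$$
satisfies $\gamma^*\le\phi$, with equality on $\Sigma_p$. By continuity $\gamma^*=\phi$. Hence $\phi^*=\gamma$, and $(m,p,\Gamma_\phi)$ is a contact. □

Every $m$ is the first entry of some contact: choose $q$ with $(0,q)\in\mathcal K_{f_m}$ and take $\phi(x)=f_m(x)-q\cdot x$.

For a contact $c=(m,p,\Gamma)$ and $(0,q),(s,0)\in\mathcal O$, define
$$\mathcal P_c(q)=\{p':(m,p')\text{ is a contact over }(0,q)\},$$
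$$\mathcal M_c(s)=\{m':(m',p)\text{ is a contact over }(s,0)\}.$$
Lemma 2.3.2 gives $\mathcal P_c(q)=D_F(m,\xi)$ for every diffuse $\xi$ with $\mathbb E\nabla\phi(\xi)=q$, and such a $\xi$ exists. So these sets are nonempty, compact and convex, and
$$\mathcal P_c((1-\theta)q_0+\theta q_1)=(1-\theta)\mathcal P_c(q_0)+\theta\mathcal P_c(q_1),\qquad 0\le\theta\le1.\tag{2.3}$$
The same holds for $\mathcal M_c$.

**Lemma 2.3.3** *Let $m'\in\mathcal M_c(s)$, $p'\in\mathcal P_c(q)$ and $(s,q)\in\mathcal O$. Then*
$$(m'-m)\cdot(p'-p)\le s\cdot q,$$
*with equality if and only if $(m',p')$ is a contact over $(s,q)$.*

*Proof.* The first two identities in (2.2) hold with $a'+b=m'\cdot p$ and $a+b'=m\cdot p'$. Hence
$$a'+b'-m'\cdot p'+s\cdot q=s\cdot q-(m'-m)\cdot(p'-p).$$
Choose simple centred $\xi,\eta$ with $(\xi+s,\eta+q)\in\Gamma$. The left side then equals
$$F(m'+\xi)+G(p'+\eta)-\mathbb E[(m'+\xi)\cdot(p'+\eta)]\ge0.$$
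It vanishes exactly when the third identity in (2.2) holds. □

**Lemma 2.3.4** *For each contact $c$ there are unique linear maps $M=M_c:U\to\mathbb R^n$ and $P=P_c:V\to\mathbb R^n$ with*
$$\mathcal M_c(s)=\mathcal M_c(0)+Ms,\qquad\mathcal P_c(q)=\mathcal P_c(0)+Pq.\tag{2.4}$$
*For every $(s,q)\in\mathcal O$, the pair $(m+Ms,p+Pq)$ is a contact $c'$ over $(s,q)$, and*
$$M_{c'}=M,\qquad P_{c'}=P,\qquad\mathcal M_{c'}(0)=\mathcal M_c(0)+Ms.$$

*Proof.* Let $c'=(m',p')$ be any contact over a point $(s,q)\in\mathcal O$. By (2.3), the support function of $\mathcal P_{c'}(r-q)$ in a direction $e$ is affine in $r$. Let $H_{c'}(r,e)$ be its affine extension to all $r\in V$. We describe two moves that preserve $H_{c'}$.

A *vertical move* replaces $p'$ by an element of some $\mathcal P_{c'}(\tau)$, giving a contact over $(s,q+\tau)$. It preserves $H_{c'}$ by definition.

For a *horizontal move*, let $\sigma\in U$ satisfy $(s\pm2\sigma,q)\in\mathcal O$. By (2.3) for $\mathcal M_{c'}$, there is $v$ with $m'\pm2v\in\mathcal M_{c'}(\pm2\sigma)$. Then $c_t=(m'+tv,p')$ is a contact over $(s+t\sigma,q)$ for $|t|\le2$.

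Take $\tau\in V$ so small that $(s+t\sigma,q+\tau)\in\mathcal O$ for $|t|\le2$. If $|t_0|<2$ and $p''\in\mathcal P_{c_{t_0}}(\tau)$, then Lemma 2.3.3 at $c_{t_0}$ gives
$$(t-t_0)\big[\sigma\cdot\tau-v\cdot(p''-p')\big]\ge0,\qquad|t|\le2.$$
The bracket must vanish, and the equality case gives $p''\in\mathcal P_{c_t}(\tau)$. Taking $t_0=0$ and $t_0=1$, we obtain
$$\mathcal P_{c_1}(\tau)=\mathcal P_{c_0}(\tau)\quad\text{for all small }\tau.\tag{2.5}$$
So the move from $c_0$ to $c_1$ preserves $H_{c'}$.

Since $\mathcal O$ is open and convex, a finite staircase of small moves leads from $c$ to a contact over any prescribed point of $\mathcal O$. Since $\mathcal O$ projects onto $V$, the function $H_c(r,\cdot)$ is therefore a support function for every $r\in V$.

Write $H_c(r,e)=H_c(0,e)+\ell(r,e)$ with $\ell$ linear in $r$. Replace $r$ by $\pm tr$, divide by $t$ and let $t\to\infty$. Both $\ell(r,\cdot)$ and $-\ell(r,\cdot)$ are then seen to be sublinear, so $\ell(r,e)=Pr\cdot e$ for a linear map $P$. This proves (2.4) for $\mathcal P_c$, and the proof for $\mathcal M_c$ is symmetric.

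Now that (2.4) holds at every contact, we may take $v=M_{c'}\sigma$ in a horizontal move. By (2.5) this move preserves $P_{c'}$ and $\mathcal P_{c'}(0)$. By definition it preserves $M_{c'}$ and translates $\mathcal M_{c'}(0)$ by $v$. The vertical move to $p'+P_{c'}\tau$ has the symmetric properties when $(s,q\pm2\tau)\in\mathcal O$. A staircase of these moves proves the last assertion. □

**Corollary 2.3.5** *Let $c=(m,p,\Gamma_\phi)$ be a contact, and let $s\in U$, $q\in V$ be arbitrary.*

1. *$Ms\cdot Pq=s\cdot q$, and $(m_0-m)\cdot Pq=0$ for $m_0\in\mathcal M_c(0)$.*
2. *For all centred $\xi,\eta$,*
$$F(m+Ms+\xi)=a+p\cdot Ms+\mathbb E\phi(\xi+s),\qquad G(p+Pq+\eta)=b+m\cdot Pq+\mathbb E\phi^*(\eta+q).$$
3. *For every diffuse $\xi$ we have $\mathbb E\nabla\phi(\xi)\in V$ and $D_F(m,\xi)=\mathcal P_c(0)+P\,\mathbb E\nabla\phi(\xi)$.*
4. *The set $\mathcal Z(p)=\mathcal M_c(0)+MU$ depends only on $p$. It contains $m$, and $\mathcal Z(p+Pq)=\mathcal Z(p)$.*

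*Proof.* (1) For small $s,q$, apply Lemma 2.3.3 with $p'=p\pm Pq$, and with $m'=m+Ms$ or $m'=m_0$. Then use linearity.

(2) Apply (2.2) to the contacts in Lemma 2.3.4. The constant $a'$ depends only on $s$, and $b'$ only on $q$. By (1),
$$a'(s)-p\cdot Ms=m\cdot p+m\cdot Pq-b'(q)\quad\text{on }\mathcal O.$$
Both sides are thus constant on the connected open set $\mathcal O$, whose projections are $U$ and $V$.

(3) Put $q=\mathbb E\nabla\phi(\xi)$. Then $(0,q)$ lies in the closure of $\mathcal K_\phi$, so $q\in V$ and $(0,q/2)\in\mathcal O$. Mixing $\xi$ with a balanced variable gives
$$\tfrac12D_F(m,\xi)+\tfrac12\mathcal P_c(0)=\mathcal P_c(0)+\tfrac12Pq.$$
Compare support functions.

(4) By Lemma 2.2.1 applied to $G$, any other contact $c'$ with second entry $p$ has graph $\Gamma-(s,0)$ with $(s,0)\in\mathcal K_\phi$. Hence $(s,0)\in\mathcal O$ and $\mathcal M_{c'}=\mathcal M_c(s+\cdot)$, so $c'$ defines the same set. The last claim follows from Lemma 2.3.4 on choosing $s$ with $(s,q)\in\mathcal O$. □

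## 2.4 The classification

**Theorem 2.4.1** *Let $F$ be a convex mean-field cost. Then $F^*$ is a mean-field cost, in particular finite, if and only if $F$ has the form (1.1) with $J,\hat J$ invertible and $\varphi,\psi$ finite, convex and superlinear. In that case*
$$F^*(Y)=\mathbb E\,\varphi^*(J_1^\sharp\tilde Y+\hat J_1^\sharp\bar Y)+\tfrac12\mathbb E|J_2^\sharp\tilde Y|^2+\psi^*(\hat J_2^\sharp\bar Y).\tag{2.6}$$

*Proof.* The maps $X\mapsto J\tilde X+\hat J\bar X$ and $Y\mapsto J^\sharp\tilde Y+\hat J^\sharp\bar Y$ are bijections that together preserve $\mathbb E[X\cdot Y]$. They reduce (1.1) to a sum of functions of the separate variables $X_1$, $\tilde X_2$ and $\bar X_2$. Conjugating each term gives (2.6), and hence sufficiency.

For necessity assume (A1), and fix any contact $c=(m_c,p_c,\Gamma_\phi)$. Replacing $F(X)$ by $F(m_c+X)-p_c\cdot\bar X-a$, we may assume that $m_c=p_c=0$ and $a=b=0$. This loses nothing: in (1.1), translations and affine functions of $\bar X$ can be absorbed into $\varphi$ and $\psi$, because $\hat J$ is invertible.

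Define linear maps $\pi:\mathbb R^n\to U$ and $\rho:\mathbb R^n\to V$ by
$$\pi m\cdot q=m\cdot Pq\quad(q\in V),\qquad s\cdot\rho p=Ms\cdot p\quad(s\in U).$$
By Corollary 2.3.5(1), $\pi M$ is the identity and $\pi$ vanishes on $\mathcal M_c(0)$. Also $(\ker\pi)^\perp=PV$.

*Step 1: the quantity $w(m,\xi)=F(m+\xi)-\mathbb E\phi(\xi+\pi m)$ does not depend on $\xi$.*

For $m\in\mathcal Z(0)$ this follows from Corollary 2.3.5(2), applied to the contacts $(m_0,0,\Gamma_\phi)$ with $m_0\in\mathcal M_c(0)$.

Suppose that it fails at some other point. By density there are diffuse $\xi_0,\xi_1$ such that the functions $w_i=w(\cdot,\xi_i)$ satisfy $w_1>w_0$ at that point. Let $S$ be the translate of $\ker\pi$ through the point, and let $R$ exceed the value of $w_0$ there.

On $S$ each $w_i$ differs from $F(\cdot+\xi_i)$ by a constant. It is convex there, and it is coercive because $F(m+\xi_i)\ge m\cdot p-G(p)$ for all $p$. Hence $(w_1-w_0)(R-w_0)$ attains a positive maximum $\kappa$ on the compact set $S\cap\{w_0\le R\}$, say at $m^*$. In particular
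$$w_1(m^*)>w_0(m^*).\tag{2.7}$$
Near $m^*$ in $S$ we have $w_1\le w_0+\kappa/(R-w_0)$, with equality at $m^*$. Therefore
$$w_1'(m^*;v)\le\lambda\,w_0'(m^*;v)\quad(v\in\ker\pi),\qquad\lambda=1+\frac{\kappa}{(R-w_0(m^*))^2}>1.\tag{2.8}$$

Take a contact $c^*$ with first entry $m^*$. Corollary 2.3.5(3) gives $D_F(m^*,\xi_i)=\mathcal P_{c^*}(0)+P_{c^*}q_i$ for some $q_0,q_1$ in the domain of $P_{c^*}$. With $q^*=(\lambda q_0-q_1)/(\lambda-1)$, inequality (2.8) becomes
$$\max_{p\in\mathcal P_{c^*}(0)}(p+P_{c^*}q^*)\cdot v\ge0\qquad(v\in\ker\pi).$$
By separation, the compact convex set $\mathcal P_{c^*}(0)+P_{c^*}q^*$ meets $(\ker\pi)^\perp$. So $p^*+P_{c^*}q^*=Pq$ for some $p^*\in\mathcal P_{c^*}(0)$ and $q\in V$.

We may take $p^*$ as the second entry of $c^*$ without changing $P_{c^*}$. Corollary 2.3.5(4), used at $c^*$ and then at $c$, gives
$$m^*\in\mathcal Z(p^*)=\mathcal Z(p^*+P_{c^*}q^*)=\mathcal Z(Pq)=\mathcal Z(0).$$
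This contradicts (2.7).

Step 1 and its symmetric counterpart give functions $\psi_0,\chi_0$ on $\mathbb R^n$ with
$$F(m+\xi)=\mathbb E\phi(\xi+\pi m)+\psi_0(m),\qquad G(p+\eta)=\mathbb E\phi^*(\eta+\rho p)+\chi_0(p).\tag{2.9}$$

*Step 2: $\psi_0(m+Ms)=\psi_0(m)$ for all $m\in\mathbb R^n$ and $s\in U$.*

Take a contact $c'=(m,p',\Gamma_{\phi'})$. By (2.9) and Lemma 2.2.1, the functions
$$\phi'-\phi(\cdot+\pi m)\qquad\text{and}\qquad(\phi')^*-\phi^*(\cdot+\rho p')$$
are affine. So $\Gamma_{\phi'}$ is a translate of $\Gamma_\phi$. Both affine hulls contain $0$, so $c'$ has the same space $U$ as $c$.

For diffuse $\eta_0,\eta_1$ put
$$s=\mathbb E\nabla(\phi')^*(\eta_1)-\mathbb E\nabla(\phi')^*(\eta_0)\in U.$$
By (2.9), the derivative of $G(\cdot+\eta_1)-G(\cdot+\eta_0)$ at $p'$ in a direction $v$ is $s\cdot\rho v=Ms\cdot v$. By Corollary 2.3.5(3) for $G$, it is also $M_{c'}s\cdot v$. These vectors $s$ fill a neighbourhood of $0$ in $U$, by Lemma 2.2.3(1). Hence $M_{c'}=M$.

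Corollary 2.3.5(2) at $c'$ now shows that $F(m+Ms)-\phi'(s)$ is affine in $s$. Consequently $\psi_0(m+Ms)$ is affine in $s$.

On the other hand $\psi_0\ge0$ everywhere. Indeed, for any $x$ choose $q\in\partial\phi(\pi x)$. Then $q\in V$, and Corollary 2.3.5(2) gives
$$F(x)\ge x\cdot Pq-G(Pq)=\pi x\cdot q-\phi^*(q)=\phi(\pi x).$$
A nonnegative affine function on $U$ is constant, which proves Step 2.

*Step 3: the normal form.*

Take $J,\varphi$ from (2.1). Put $\hat J_1=J_1\pi$, and let $\hat J_2m$ be the coordinates of $m-M\pi m$ in a basis of $\ker\pi$. The matrix $\hat J$ is invertible. By Step 2, $\psi_0(m)=\psi(\hat J_2m)$ for some function $\psi$. This function is convex and superlinear, because $\psi_0=F-\phi(0)$ on $\ker\pi$. Since $J_2\pi=0$, the first formula in (2.9) is (1.1). □

We can now determine how far the pointwise method of [17] extends.

**Corollary 2.4.2** *Let $f_1$ be finite, convex and superlinear on $\mathbb R^n\times\mathbb R^n$, and let $F(X)=\mathbb Ef_1(\tilde X,\bar X)$. If $F^*(Y)=\mathbb Ef_1^*(\tilde Y,\bar Y)$ for all $Y\in L^\infty$, then*
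$$F(X)=\tfrac12\mathbb E|J\tilde X|^2+\psi(\bar X),$$
*with $J$ invertible and $\psi$ finite, convex and superlinear. Conversely, the identity holds for $f_1(x,m)=\frac12|Jx|^2+\psi(m)$.*

*Proof.* Let $\xi$ be diffuse and $Y\in\partial F(\xi)$. Fenchel's inequality for $f_1$ at $(\xi,0)$ and $(\tilde Y,\bar Y)$ is an equality in mean, hence almost surely. Thus $\tilde Y=\nabla_xf_1(\xi,0)$, and $\mathbb E\nabla_xf_1(\xi,0)=0$ for every diffuse $\xi$.

By Lemma 2.2.3(1), a contact at $m=0$ has $V=\{0\}$. The proof of Theorem 2.4.1, started from this contact, gives $k=0$. The converse is (2.6). □

**Corollary 2.4.3** *Let $n=1$ and let $\phi,\psi$ be finite and convex, with $\phi$ superlinear and not a quadratic polynomial. The conjugate of $\mathbb E\phi(\tilde X+\kappa\bar X)+\psi(\bar X)$ is a mean-field cost if and only if $\kappa\ne0$ and $\psi$ is affine.*

*Proof.* If the conjugate is a mean-field cost, then $k=1$ in (1.1), because $\phi$ is not quadratic. So the cost equals $\mathbb E\varphi(\tilde X+\hat\kappa\bar X)$ with $\hat\kappa\ne0$. By Lemma 2.2.1, $\phi(\cdot+\kappa m)-\varphi(\cdot+\hat\kappa m)$ is affine for every $m$.

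If $\kappa\ne\hat\kappa$, the measure $\phi''$ is translation invariant, which is excluded. Hence $\kappa=\hat\kappa$, and $\psi$ is affine because $\phi-\varphi$ is. Conversely, when $\kappa\neq0$ an affine $\psi$ can be absorbed into $\phi$. □

## 2.5 Conclusion

The pointwise method reaches exactly the mean–variance costs. Every other cost in Theorem 2.4.1 is obtained by adjoining a block without interaction and changing variables linearly. For instance, $\mathbb E\tilde X^4+\bar X^2$ and $\mathbb EX^4+\bar X^2$ do not have mean-field conjugates.

# 3 Constrained Controls

## 3.1 Introduction

A constraint makes the cost infinite, so Theorem 2.4.1 does not apply. For a convex mean-field cost $F_0$ and a nonempty closed convex set $K$, put $F(Z)=F_0(Z)$ if $Z\in K$ almost surely, and $F(Z)=+\infty$ otherwise. We begin with the quadratic costs of [17, Section 4.4].

## 3.2 Quadratic costs

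Let $O,\hat O$ be symmetric positive definite matrices, and put
$$F_0(Z)=\tfrac12\mathbb E[\tilde Z^\top O\tilde Z]+\tfrac12\bar Z^\top\hat O\bar Z,\qquad\operatorname{lin}K=\{v:K+\mathbb Rv=K\}.$$

**Theorem 3.2.1** *Suppose that $K$ has nonempty interior. Then $F^*$ is a mean-field cost if and only if*
$$v^\top O^{-1}v=v^\top\hat O^{-1}v\quad\text{for all }v\perp\operatorname{lin}K.\tag{3.1}$$

*Proof.* Both statements are invariant under linear changes of $Z$. So assume that $O=I$ and $K=K_1\times\mathbb R^{n-k}$, where $K_1$ contains no line. Condition (3.1) then reads $(\hat O^{-1})_{11}=I$.

If it holds, completing the square gives $m^\top\hat Om=|m_1|^2+|\hat J_2m|^2$, where $\hat J$ is invertible and $\hat J_1=(I,0)$. Thus $F$ has the form (1.1) with $J=I$, except that $\varphi$ is $\frac12|\cdot|^2$ on $K_1$ and infinite elsewhere. The computation of (2.6) still applies, and
$$\varphi^*(y)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,K_1)^2$$
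is finite.

Conversely, suppose that $G=F^*$ is a mean-field cost. Taking the supremum over $L^2$ does not change $G$, and extends it to a continuous functional on $L^2$ of quadratic growth. The bound on $g_0(y)+g_0(-y)$ and convexity show that $g_0$ has quadratic growth. Hence $G(\eta)=\mathbb Eg_0(\eta)$ for all centred $\eta\in L^2$.

Let $\mathcal D$ be the set of centred $\eta\in L^2$ with an everywhere positive density. For $\eta\in\mathcal D$, the maximiser defining $G(\eta)$ satisfies
$$Z=\Pi_K(\eta-d),\qquad d=(\hat O-I)\bar Z,\tag{3.2}$$
where $\Pi_K$ is the Euclidean projection. Since $Z\in\partial G(\eta)$, differentiation in centred directions shows that $Z-\nabla g_0(\eta)$ is constant.

For two elements $\eta,\eta'$ of $\mathcal D$, it follows that $\Pi_K(y-d)-\Pi_K(y-d')$ does not depend on $y$. The first block of this constant translates $K_1$ onto itself, so it is zero. Choosing $y_1-d_1$ in the interior of $K_1$ then gives $d_1=d_1'$.

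The second block of (3.2) gives $\bar Z_2+d_2=0$. With $\delta=\bar Z_1-\bar Z_1'$ we obtain
$$\hat O(\bar Z-\bar Z')=(\bar Z-\bar Z')+(d-d')=(\delta,0),$$
and hence $(\hat O^{-1})_{11}\delta=\delta$.

It remains to show that the vectors $\delta$ span $\mathbb R^k$. If $e$ is orthogonal to all of them, then $\mathbb E[e\cdot\Pi_{K_1}(\eta_1-d_1)]$ is constant on $\mathcal D$. By density and Lemma 2.2.1, $e\cdot\Pi_{K_1}(y)$ is affine. It equals $e\cdot y$ on the interior of $K_1$, hence everywhere. So $e$ is orthogonal to every normal vector of $K_1$, and $e\in\operatorname{lin}K_1=\{0\}$. □

**Remark** *In a control problem $Z=(X,u)$, the constraint is $u\in K_u$, and $O=\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)$, with hats for $\hat O$. Suppose that $K_u$ has interior and contains no line, as for an orthant or a box. Then (3.1) is the equality of Schur complements*
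$$R-SQ^{-1}S^\top=\hat R-\hat S\hat Q^{-1}\hat S^\top.$$

## 3.3 Compact constraints

**Theorem 3.3.1** *Let $F_0$ be any convex mean-field cost and let $K$ be nonempty, compact and convex. Then $F^*$ is a mean-field cost if and only if $F(Z)=\mathbb E\phi(Z)$ for a proper lower semicontinuous convex function $\phi$.*

*Proof.* Sufficiency is Rockafellar's theorem. Suppose that $G=F^*$ is a mean-field cost, and let $\sigma_K$ be the support function of $K$.

As $F_0$ is bounded on $K$-valued variables, $G(Y)-\mathbb E\sigma_K(Y)$ is bounded. Therefore every subgradient of $G$ is $K$-valued. Also, by Lemma 2.2.1 applied on both sides, we may subtract a linear function from each $g_p$ so that $g_p-\sigma_K$ is bounded.

Let $\eta$ be diffuse and $d\in D_G(p,\eta)-\mathbb E\nabla g_p(\eta)$. Mix $\eta$ with weight $\varepsilon$ of any other diffuse $\eta'$. Lemma 2.2.2(2) and (3) give vectors $d_\varepsilon\to d$ such that $d_\varepsilon+\nabla g_p(\eta')\in K$ almost surely. Hence $d+\nabla g_p\in K$ almost everywhere, and
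$$g_p(y)+d\cdot y\le g_p(0)+\sigma_K(y).$$
This forces $d=0$. Writing $g^p(y)=g_p(y-p)$, we conclude that $G$ has Gâteaux gradient $\nabla g^{\bar Y}(Y)$ at every bounded $Y$ with a density.

Take diffuse $\eta,\eta'$ that agree on an event $E$ of probability $1/2$. By the gradient formula, the function
$$v\mapsto G(\eta+2v\mathbf 1_E)-G(\eta'+2v\mathbf 1_E)=\mathbb E\big[\mathbf 1_{E^c}\big(g^v(\eta)-g^v(\eta')\big)\big]$$
has zero directional derivatives, so it is constant. The conditional laws on $E^c$ can be any two diffuse laws. By density and Lemma 2.2.1, $g^v-g^0$ is affine. It is also bounded, so it is a constant $\chi(v)$.

Thus $G(Y)=\mathbb Eg^0(Y)+\chi(\bar Y)$, and the gradient formula gives $\chi\equiv\chi(0)=0$. Finally $F=F^{**}$, because $F_0=F_0^{**}$ and the set of $K$-valued variables is $\sigma(L^\infty,L^\infty)$-closed. Hence $F(Z)=\mathbb E(g^0)^*(Z)$. □

## 3.4 Conclusion

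Without constraints, every positive definite quadratic cost has a mean-field conjugate. A proper constraint set with interior imposes the algebraic condition (3.1), and a compact one excludes interaction altogether.

# 4 Duality

## 4.1 Introduction

For a single control problem a duality gap can be hidden by adding a constant to the dual cost. We therefore ask for dual costs that work for all targets and all linear cost terms.

## 4.2 The dual control problem

Let $W$ be a scalar Brownian motion with augmented filtration $\mathbb F$, and let $\mathcal F=\mathcal F_T$. For coefficients $A,\hat A$ write
$$\mathsf AX=A\tilde X+\hat A\bar X,\qquad\mathsf A^*Y=A^\top\tilde Y+\hat A^\top\bar Y,$$
and similarly for $B,C,D$. For $u\in L^2_{\mathbb F}(0,T;\mathbb R^l)$ the state follows
$$dX=(\mathsf AX+\mathsf Bu)\,dt+(\mathsf CX+\mathsf Du)\,dW,\qquad X(0)=x.$$

**(A2)** The coefficients are deterministic, measurable and bounded.

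**(A3)** The functionals $F_0$ on $L^2(\Omega;\mathbb R^{n+l})$ and $F_T$ on $L^2(\Omega;\mathbb R^n)$ are convex and of the form $\mathbb Ef(Z,\bar Z)$, with $f$ Borel and $|f(z,m)|\le C_0(1+|z|^2+|m|^2)$. Both are bounded below by $\delta\|Z\|_2^2-C_0$ for some $\delta>0$. The running cost $F$ is $F_0$ constrained to $\mathbb R^n\times K_u$, where $K_u\subseteq\mathbb R^l$ is nonempty, closed and convex.

By density, the $L^2$ conjugates of these costs restrict to the conjugates studied above. On $\mathbb H=L^2_{\mathbb F}(0,T;\mathbb R^{n+l})\times L^2$ put
$$\mathbf F(z)=\int_0^TF(z_1(t))\,dt+F_T(z_2),\qquad z(u)=\big((X,u),X(T)\big).$$
For a target $\zeta\in\mathbb H$ and a linear term $\ell\in\mathbb H$, the primal value is
$$V_1(\zeta,\ell)=\inf_u\big\{\mathbf F(z(u)-\zeta)-\langle\ell,z(u)-\zeta\rangle\big\}.$$

As in [3], the dual controls are $y_0\in\mathbb R^n$ and $\alpha,N\in L^2_{\mathbb F}(0,T;\mathbb R^n)$. Put
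$$dY=(\alpha-\mathsf A^*Y-\mathsf C^*N)\,dt+N\,dW,\qquad Y(0)=y_0,$$
$$\beta=\mathsf B^*Y+\mathsf D^*N,\qquad w=\big((\alpha,\beta),-Y(T)\big).$$
When $D,\hat D$ have bounded inverses, eliminating $N$ gives the dual state equation of [17, Theorem 4.2.3].

By *mean-field dual costs* we mean convex functionals $G,G_T$ on the two $L^2$ spaces, bounded in absolute value by a multiple of $1+\|\cdot\|_2^2$, which restrict to mean-field costs on $L^\infty$. Define $\mathbf G$ from them in the same way as $\mathbf F$, and put
$$V_2(\zeta,\ell)=\inf_{y_0,\alpha,N}\big\{x\cdot y_0+\langle w,\zeta\rangle+\mathbf G(w+\ell)\big\}.$$

**Theorem 4.2.1** *Assume (A2) and (A3). There are mean-field dual costs with $V_1(\zeta,\ell)=-V_2(\zeta,\ell)$ for all $\zeta,\ell\in\mathbb H$ if and only if $F^*$ and $F_T^*$ are mean-field costs. In that case one can take $G=F^*$ and $G_T=F_T^*$.*

*In particular, for $K_u=\mathbb R^l$ such dual costs exist if and only if $F$ and $F_T$ both have the form (1.1). For positive definite quadratic costs and $K_u$ with nonempty interior, they exist if and only if (3.1) holds with $K=\mathbb R^n\times K_u$.*

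*Proof.* By Lemma 2.2.2(1) and Jensen's inequality, conditional expectations do not increase $F$. So for $\mathcal F_t$-measurable $Y$, the supremum defining $F^*(Y)$ can be restricted to $\mathcal F_t$-measurable variables. It follows that
$$\mathbf F^*(w)=\int_0^TF^*(w_1(t))\,dt+F_T^*(w_2)\tag{4.1}$$
whenever $w_1$ is an adapted step process. Both sides are convex and bounded on bounded sets, hence continuous. So (4.1) holds on $\mathbb H$. Conditioning on $\sigma(Y)$ shows likewise that $F^*(Y)$ depends only on the law of $Y$.

Let $\mathcal L=\{z(u)-z(0)\}$. This is a closed subspace, being the graph of a bounded operator. Itô's formula gives $\langle w,z(u)\rangle=-x\cdot y_0$, so every dual control produces some $w\in\mathcal L^\perp$.

Conversely, let $((\alpha,\beta),\gamma)\in\mathcal L^\perp$, and solve the equation for $(Y,N)$ backwards from $Y(T)=-\gamma$. This Lipschitz mean-field backward equation has a unique square integrable solution, by the contraction argument of [7, Theorem 3.1]. Itô's formula gives
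$$\mathbb E\int_0^Tu\cdot(\beta-\mathsf B^*Y-\mathsf D^*N)\,dt=0\quad\text{for all }u.$$
Thus the dual controls produce all of $\mathcal L^\perp$, and
$$-V_2(\zeta,\ell)=\sup_{w\in\mathcal L^\perp}\big\{\langle w,z(0)-\zeta\rangle-\mathbf G(w+\ell)\big\}.\tag{4.2}$$

The Fenchel–Rockafellar theorem [6, Theorem 1.12] states that $\inf(\Phi+\Psi)=\max_z\{-\Phi^*(z)-\Psi^*(-z)\}$ for convex $\Phi,\Psi$, if one is continuous at a point where both are finite. Apply it to $\mathbf F^*(w+\ell)-\langle w,z(0)-\zeta\rangle$ and the indicator of $\mathcal L^\perp$. Since $\mathbf F^{**}=\mathbf F$, the right side of (4.2) equals $V_1(\zeta,\ell)$ when $\mathbf G=\mathbf F^*$. This proves sufficiency.

Now suppose that some mean-field dual costs leave no gap. Fix $\ell$. As $\zeta$ varies, (4.2) gives the conjugate of the lower semicontinuous convex function equal to $\mathbf G(w+\ell)$ on $\mathcal L^\perp$ and $+\infty$ elsewhere. It therefore determines the value of that function at $w=0$. Hence $\mathbf G(\ell)=\mathbf F^*(\ell)$ for every $\ell$.

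Varying the terminal component in (4.1) shows that $G_T-F_T^*$ is constant. Taking the running component to be $Y\mathbf 1_{(T/2,T]}$ shows that $G-F^*$ is constant on $\mathcal F_{T/2}$-measurable variables. These realise all laws, so $F^*$ and $F_T^*$ are mean-field costs. The last assertions follow from Theorems 2.4.1 and 3.2.1. □

## 4.3 Conclusion

The proof shows that the true conjugates always give a dual problem without a gap. What fails outside our criteria is that its costs can be written as $\mathbb Eg(Y,\bar Y)$. In particular, the constrained dual sketched in [17, Section 4.4] cannot be completed in the sense of Theorem 4.2.1 when (3.1) fails.

# 5 Verification

**Example 5.1** For the relative performance cost $F(X)=\mathbb E\varphi(X-\kappa\bar X)$, with $\kappa\ne1$ and $\varphi$ finite, convex and superlinear, formula (2.6) gives
$$F^*(Y)=\mathbb E\,\varphi^*\Big(Y+\frac{\kappa}{1-\kappa}\bar Y\Big).$$
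If $\varphi$ is not quadratic, Corollary 2.4.2 shows that the pointwise method cannot produce this conjugate.

**Example 5.2** Take $n=1$, $K=[0,\infty)$, $O=1$ and $\hat O=2$, so that (3.1) fails. Let $Y_\theta$ equal $1$ and $-1$ with probability $\theta/2$ each, and $0$ otherwise. Equation (3.2) gives $Z=(Y_\theta-\bar Z)^+$ and $\bar Z=\theta/(2+\theta)$. Hence
$$F^*(Y_\theta)=\frac{\theta}{2(2+\theta)}.$$
Every $Y_\theta$ is centred, so a mean-field cost would be affine in $\theta$. This agrees with Theorem 3.2.1.

**Example 5.3** Finiteness of the conjugate is needed in Theorem 2.4.1. For $n=2$ take the convex mean-field cost
$$F(X)=\mathbb E\exp\big(X_1+\tfrac12\bar X_2^2\big)+\tfrac12\mathbb EX_2^2.$$
Using $X_1+\frac12\bar X_2^2$ as a new variable in the supremum gives
$$F^*(Y)=\mathbb E[Y_1\log Y_1-Y_1]+\tfrac12\mathbb E\tilde Y_2^2+\frac{\bar Y_2^2}{2(1+\bar Y_1)}$$
if $Y_1\ge0$ almost surely, and $+\infty$ otherwise. This has the mean-field form, with an extended-valued integrand.

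However, $F$ is not of the form (1.1), even if superlinearity is dropped. That form makes $f_m-f_0(\cdot+\Lambda m)$ affine for a fixed matrix $\Lambda$. Here $\partial_{x_1}^2f_m(x)=\exp(x_1+m_1+\frac12m_2^2)$, so the required shift is not linear in $m$.

# 6 Conclusion

Theorems 2.4.1 and 4.2.1 settle the extension question of [17] for unconstrained problems with linear dynamics and coercive convex costs of quadratic growth. Theorem 3.2.1 settles when its constrained quadratic problem has an exact dual of mean-field form, for constraint sets with interior.

We have not classified costs whose conjugates take the value $+\infty$, which include many utility functions. Example 5.3 shows that new cases occur there. Non-quadratic costs with unbounded constraint sets, and interaction through moments other than the mean, also remain open.

# References

[1] D. Andersson and B. Djehiche, *A maximum principle for SDEs of mean-field type*, Applied Mathematics and Optimization, 63 (2011), pp. 341–356.

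[2] F. Bellini, P. Koch-Medina, C. Munari, and G. Svindland, *Law-invariant functionals that collapse to the mean*, arXiv:2009.04144, 2020.

[3] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, Journal of Mathematical Analysis and Applications, 44 (1973), pp. 384–404.

[4] L. Bo, J. Wang, and X. Yu, *Extended mean-field control under constraints: The generalized Fritz-John conditions and Lagrangian method*, arXiv:2408.06865, 2024.

[5] R. Böhme, *Die Lösung der Verzweigungsgleichungen für nichtlineare Eigenwertprobleme*, Mathematische Zeitschrift, 127 (1972), pp. 105–126.

[6] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

[7] R. Buckdahn, J. Li, and S. Peng, *Mean-field backward stochastic differential equations and related partial differential equations*, Stochastic Processes and their Applications, 119 (2009), pp. 3133–3154.

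[8] J. Cvitanić and I. Karatzas, *Convex duality in constrained portfolio optimization*, The Annals of Applied Probability, 2 (1992), pp. 767–818.

[9] P. Hartman and L. Nirenberg, *On spherical image maps whose Jacobians do not change sign*, American Journal of Mathematics, 81 (1959), pp. 901–920.

[10] D. Kramkov and W. Schachermayer, *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*, The Annals of Applied Probability, 9 (1999), pp. 904–950.

[11] J. Li, X. Li, Y. Li, and S. Luo, *Mean-field linear-quadratic control with input constraints*, arXiv:2612.01600, 2026.

[12] Y. Li and H. Zheng, *Constrained quadratic risk minimization via forward and backward stochastic differential equations*, SIAM Journal on Control and Optimization, 56 (2018), pp. 1130–1153.

[13] A. Pinzi and G. Savaré, *Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem*, preprint, 2025.

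[14] R. T. Rockafellar, *Integrals which are convex functionals*, Pacific Journal of Mathematics, 24 (1968), pp. 525–539.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] G. Shao, Z. Q. Xu, and Q. Zhang, *Stochastic LQ optimal control with random coefficients and a terminal mean-field cost*, arXiv:2605.26721, 2026.

[17] Y. Shi, *Solving Constrained Mean-Field Linear Quadratic and Other Stochastic Optimal Control Problems*, PhD thesis, Imperial College London, 2022.

[18] D. W. Stroock, *Integral functionals of probability measures that depend only on the mean*, arXiv:2301.01195, 2023.

[19] J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations*, SIAM Journal on Control and Optimization, 51 (2013), pp. 2809–2838.
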